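\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Deflation Techniques for Degenerate and Rank-Deficient Minima of a Nonlinear Least Squares Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we prove that, with one explicit deflation operator, the ``good'' and ``bad'' deflated Gauss--Newton methods of Bloor Riley, Webb and Baker never converge to a deflated strict local minimum of a real analytic least squares problem. Nothing is assumed about the rank of the Jacobian, the size of the residual or the order of the minimum. The existing theorems require a Jacobian of full rank and a condition on the direction of the step, which can fail at a nondegenerate minimum however strong the pole is. We show that a condition on the length of the step is enough, and we find its optimal constant for the ``good'' method. Examples show that the power and exponential operators in current use fail on polynomial problems, and that neither analyticity nor isolation of the minimum can be dropped.
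\end{abstract}

\noindent\textbf{AMS subject classifications.} 65K05, 65K10, 90C26, 49M15

\noindent\textbf{Key words.} deflation, Gauss--Newton method, rank deficiency, {\L}ojasiewicz inequality

\section{Introduction}
Deflation allows a local iteration to be run repeatedly in search of different solutions. Its basic promise is that a solution which has already been found will not be found again. In this paper we study when that promise is kept for the minimization of
\begin{equation}
f(x)=\tfrac12\|r(x)\|^2,\qquad r:\R^\ell\to\R^m .
\end{equation}

The technique goes back to polynomial rootfinding, where it was analysed by Wilkinson \cite{W}. Brown and Gearhart \cite{BG} carried it over to systems by multiplying the residual by a function $\mu$ with a pole at each known root. Farrell, Birkisson and Funke \cite{FBF} made it reliable by adding a shift to $\mu$. Later work gave conditions for reaching two roots from one initial guess \cite{FBB}, and treated semismooth equations \cite{FCS} and first order optimality conditions \cite{PFS}. Tarek and Huang \cite{TH}, who point out that the hypotheses of deflation are difficult to verify, impose it as a constraint instead.

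The work closest to ours is that of Bloor Riley, Webb and Baker \cite{BWB}, who introduced the two deflated Gauss--Newton methods studied here. Their Theorems 3.5 and 3.7 say that neither method converges to a deflated point $y$. They assume that the Jacobian is Lipschitz and uniformly of full rank, that $\mu$ has convex superlevel sets near $y$, and, when $y$ is stationary, that the Gauss--Newton step $p$ satisfies
\begin{equation}\label{eq:old}
\liminf_{x\to y}\ \ip{\nabla\eta(x)}{p(x)}>1,\qquad \eta=\log\mu .
\end{equation}
We know of no later improvement, and the recent application \cite{HLXY} relies on this result. For a pole of order greater than one, \eqref{eq:old} holds at a zero of $r$ where the Jacobian has full rank. When the residual is nonzero it is a real restriction. The step can then point away from $y$ at points arbitrarily close to $y$, and strengthening the pole does not repair this.

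Our observation is that the level sets of $\mu$ are strongly curved near a pole, so a step which is nearly tangent to one of them leaves it. As a result, \eqref{eq:old} can be replaced by a lower bound on
\[
\|\nabla\eta(x)\|\,\|\nabla f(x)\|^2/\|x-y\|,
\]
in which neither the direction of the step nor the rank of the Jacobian appears. A single operator satisfies such a bound at every isolated stationary point of every analytic problem (Theorem~\ref{thm:main}). The algorithms themselves are unchanged.

In Section~\ref{sec:op} we estimate the curvature of deflation operators. In Section~\ref{sec:nlls} we prove non-convergence theorems which contain those of \cite{BWB}, bound the time needed to escape from a deflated point, and deduce the analytic case. We also address the question of spurious solutions raised in \cite{BWB}. Section~\ref{sec:ex} contains examples which show in what sense the hypotheses are sharp.

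\section{Deflation operators}\label{sec:op}
All norms are 2-norms. Let $Y=\{y_1,\dots,y_n\}$ be a set of distinct deflated points. By a \emph{deflation operator} we mean a $C^1$ function $\mu:\R^\ell\setminus Y\to(0,\infty)$ which tends to infinity at each $y_i$. (The last property is implicit in \cite{BWB}, where superlevel sets are used as neighbourhoods of the $y_i$.) Throughout, $\eta=\log\mu$, $y\in Y$, $U$ is an open ball centred at $y$ whose closure contains no other point of $Y$, and $U'=U\setminus\{y\}$.

\begin{definition}\label{def:weight}
Given $w:U'\to[0,\infty)$, put
\[
E(x,s)=\tfrac12w(x)\|s\|^2-\ip{\nabla\eta(x)}{s}.
\]
We call $w$ a \emph{curvature weight} for $\mu$ if, for all $x,x+s\in U'$, the inequality $E(x,s)>0$ implies $\mu(x+s)<\mu(x)$.
\end{definition}

If the superlevel sets of $\mu$ near $y$ are convex, then $w=0$ is a curvature weight. Indeed, $\mu(x+s)\ge\mu(x)$ then implies $\mu\ge\mu(x)$ on the segment $[x,x+s]$, and so $\ip{\nabla\eta(x)}{s}\ge0$. A positive weight says that the superlevel set through $x$ lies in a tangent ball of radius $\|\nabla\eta\|/w$. This is the classical notion of a strongly convex set \cite{V}.

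\subsection{Products of radial factors}
\begin{definition}
A \emph{profile} is a function $h\in C^2(0,\infty)$ such that $h'(t)\to-\infty$ and $h''(t)=O(h'(t)^2)$ as $t\to0$. We write $W(t)=|h'(t)|/t$. A \emph{product operator} is a function
\[
\mu(x)=\prod_{i=1}^n\exp h_i(\|x-y_i\|),
\]
where each $h_i$ is a profile.
\end{definition}

Near $0$ the function $1/h'$ has a bounded derivative and tends to zero. Hence $\liminf_{t\to0}t|h'(t)|>0$ and $h(t)\to\infty$, so a product operator is a deflation operator. The shifted power operator of \cite{FBF} has the profile $h(t)=\log(\sigma+t^{-\theta})$, with $\sigma\ge0$ and $\theta>0$, for which $t|h'(t)|\to\theta$. The exponential operator of \cite{BWB} has $h(t)=1/t$; exponential poles also occur in tunneling methods \cite{BaG}. Deflating a point several times multiplies its profile by an integer.

The next lemma says that the other deflated points have little effect on the curvature near $y$.

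\begin{lemma}\label{lem:curv}
Let $\mu$ be a product operator with profile $h$ at $y$. There are a ball $U$ and a constant $C>0$ such that $w(x)=W(\|x-y\|)-C$ is positive on $U'$ and, for $x,x+s\in U'$ and $0\le d\le1$,
\[
E(x,s)>Cd\quad\Longrightarrow\quad\eta(x+s)<\eta(x)-d .
\]
In particular, $w$ is a curvature weight.
\end{lemma}

\begin{proof}
Write $e=x-y$, $t=\|e\|$ and $\eta(x)=h(t)+b(x)$, where $b$ is $C^2$ near $y$. Since $h'<0$ near $0$, the equation $\chi(h(t))=t^2/2$ defines a decreasing $C^2$ function $\chi$ on a half-line $[u_0,\infty)$. At $u=h(t)$,
\[
\chi'(u)=-\frac1{W(t)},\qquad \frac{\chi''(u)}{\chi'(u)}=\frac1{th'(t)}-\frac{h''(t)}{h'(t)^2}.
\]
The second expression is bounded, so $\chi'$ changes by at most a bounded factor over an interval of length $2$. By Taylor's theorem there is a constant $K$ such that
\begin{equation}\label{eq:chi}
\chi(h(t)+\xi)\le\tfrac12t^2+\frac{-\xi+K\xi^2}{W(t)}\qquad\text{if }|\xi|\le2\text{ and }h(t)\ge u_0+2 .
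\end{equation}
Choose $U$ so small that $h(t)\ge u_0+2$ on $U'$ and $b$ varies by at most $1$ on $U$.

Suppose that $\eta(x+s)\ge\eta(x)-d$, and put $\xi=b(x)-b(x+s)-d$. Then $|\xi|\le2$ and $h(\|e+s\|)\ge h(t)+\xi$, so $\frac12\|e+s\|^2\le\chi(h(t)+\xi)$. Using \eqref{eq:chi} and then expanding $b$, we obtain
\[
W(t)\ip es+\tfrac12W(t)\|s\|^2\le-\xi+K\xi^2\le\ip{\nabla b(x)}s+\tfrac12C\|s\|^2+Cd,
\]
where $C$ depends only on $K$ and on bounds for the first two derivatives of $b$. As $\nabla\eta(x)=-W(t)e+\nabla b(x)$, this reads $E(x,s)\le Cd$. Finally, shrink $U$ so that $W>C$ on $U'$.
\end{proof}

\subsection{A steep deflation operator}
We call a profile \emph{steep} if $t^j|h'(t)|\to\infty$ as $t\to0$ for every $j$. The exponential operator is not steep. It exceeds every power of $1/t$, but the methods see only $\nabla\eta$, which grows like $t^{-2}$. The profile $h(t)=\mathrm e^{1/t}-1$ is steep, and it gives
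\begin{equation}\label{eq:steep}
\mu(x)=\prod_{i=1}^n\exp\big(\mathrm e^{1/\|x-y_i\|}-1\big),\qquad
\nabla\eta(x)=\sum_{i=1}^n\mathrm e^{1/\|x-y_i\|}\frac{y_i-x}{\|x-y_i\|^3}.
\end{equation}
Like a shifted operator, it tends to $1$ far from $Y$.

\section{Deflated Gauss--Newton methods of arbitrary rank}\label{sec:nlls}
Let $r$ be continuously differentiable with Jacobian $J$, and put
\[
p(x)=-J(x)^+r(x),\qquad \delta(x)=\ip{\nabla\eta(x)}{p(x)},
\]
where $^+$ denotes the Moore--Penrose pseudoinverse. Algorithm~\ref{alg} states the two methods of \cite{BWB}. The ``bad'' step is the Gauss--Newton step for $\mu r$. It is written in a form which makes sense for any rank, and by \cite[Theorem 3.6]{BWB} it agrees with the formula used there when $J$ has full column rank. As in \cite{BWB}, we consider infinite runs in which every step is defined: no iterate lies in $Y$, and there is no division by zero.

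\begin{algorithm}[ht]
\caption{The ``good'' and ``bad'' deflated Gauss--Newton methods \cite{BWB}}\label{alg}
\begin{algorithmic}
\State Choose $x^0$ and $\epsilon\in[0,1]$
\For{$k=0,1,2,\dots$, with all functions evaluated at $x^k$,}
\If{$\delta>\epsilon$} \Comment{deflated step}
\State $s^k=p/(1-\delta)$ (``good'')\quad or\quad $s^k=-(J+r\nabla\eta^T)^+r$ (``bad'')
\Else \Comment{undeflated step}
\State $s^k=\alpha p$, with $\alpha>0$ from a line search on $f$
\EndIf
\State $x^{k+1}=x^k+s^k$
\EndFor
\end{algorithmic}
\end{algorithm}

Since $-Jp$ is the orthogonal projection of $r$ onto the range of $J$, we have
\begin{equation}\label{eq:basic}
\nabla f=J^Tr=-J^TJp,\qquad\ip{\nabla f}p=-\|Jp\|^2,\qquad\|Jp\|\le\|r\| .
\end{equation}
Also $p$ is orthogonal to $\ker J$. Thus $p$, $Jp$ and $\nabla f$ vanish together, and a run which reaches a stationary point stays there.

\subsection{The undeflated step}
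Our only assumption on the line search is that for each ball there is an $a>0$ such that
\begin{equation}\label{eq:ls}
\alpha\|p\|^2\ge a\|Jp\|^2
\end{equation}
for all undeflated steps which begin and end in that ball. This is clear for a fixed $\alpha$. If $\nabla f$ is locally Lipschitz, it holds for the usual line searches by standard estimates (see \cite[Chapter 3]{NW}), which we recall. Let $L$ be a Lipschitz constant of $\nabla f$ on a sufficiently large ball.
\begin{itemize}
\item The Wolfe curvature condition $\ip{\nabla f(x+\alpha p)}p\ge c_2\ip{\nabla f(x)}p$, with $c_2<1$, gives $L\alpha\|p\|^2\ge(1-c_2)\|Jp\|^2$.
\item Backtracking from $1$, with ratio $\varrho<1$ and Armijo constant $c_1<1$, either accepts $\alpha=1$ or rejects $\alpha/\varrho$. In the second case $L\alpha\|p\|^2\ge2\varrho(1-c_1)\|Jp\|^2$.
\end{itemize}
Neither argument involves the rank of $J$. Since $\delta\le\epsilon$ at an undeflated step, \eqref{eq:ls} gives, for such steps within $U'$,
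\begin{equation}\label{eq:Eu}
E(x,\alpha p)=\alpha\big(\tfrac12w\alpha\|p\|^2-\delta\big)\ge\alpha\big(\tfrac12aw\|Jp\|^2-\epsilon\big).
\end{equation}

\subsection{Non-convergence of the ``good'' method}
When $\delta>1$ the ``good'' method reverses the step, and this is the mechanism used in \cite{BWB}. When $\epsilon<\delta<1$ it lengthens the step. We show that the longer step then passes through the superlevel set and comes out on the other side.

\begin{theorem}\label{thm:good}
Let $w$ be a curvature weight for $\mu$ on $U'$. Suppose that every nonstationary $x\in U'$ satisfies either $\delta(x)>1$, or both of
\begin{gather}
aw\|Jp\|^2>2\epsilon,\label{eq:U}\\
A_{\rm good}:=w\|p\|^2>\tfrac12.\label{eq:G}
\end{gather}
Then the ``good'' method satisfies $\mu(x^{k+1})<\mu(x^k)$ whenever $x^k,x^{k+1}\in U'$ and $x^k$ is not stationary. Its iterates do not converge to $y$.
\end{theorem}

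\begin{proof}
Let $x=x^k$ and $s=s^k$. By Definition~\ref{def:weight}, for the first claim it is enough to show that $E(x,s)>0$. If the step is undeflated then $\delta\le\epsilon\le1$, so \eqref{eq:U} holds, and we use \eqref{eq:Eu}.

If the step is deflated, put $\tau=1/(1-\delta)$. Then $s=\tau p$ and $\ip{\nabla\eta}s=\tau-1$. If $\delta>1$, then $\tau<0$ and $E\ge1$. Otherwise $A=A_{\rm good}>\frac12$, and minimizing over $\tau$ gives
\begin{equation}\label{eq:Ed}
E(x,s)\ge\tfrac12A\tau^2-\tau+1\ge1-\frac1{2A}>0 .
\end{equation}

Now assume that $x^k\to y$. No iterate is stationary, since the run would then stay at a point other than $y$. Hence $\mu(x^k)$ is eventually decreasing, which contradicts $\mu(x^k)\to\infty$.
\end{proof}

When $\epsilon=0$, condition \eqref{eq:U} follows from \eqref{eq:G}. The constant $\frac12$ is optimal (Theorem~\ref{thm:sharp}).

\subsection{Non-convergence of the ``bad'' method}
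The analysis of this method in \cite{BWB} rests on an update formula for the pseudoinverse, and excludes rank-deficient Jacobians. We work directly with the normal equations instead.

\begin{lemma}\label{lem:bad}
Let $J\in\R^{m\times\ell}$ and $v\in\R^\ell$ be nonzero, and let $r\in\R^m$. Put $p=-J^+r$, $s=-(J+rv^T)^+r$ and $\tau=1+\ip vs$. Then
\begin{equation}\label{eq:badlen}
\|s\|^2\ge\tau^2\left(\frac{\|r\|^2}{\|J\|^2}-\frac1{\|v\|^2}\right).
\end{equation}
Moreover, if $\ip vp>1$ then $\tau\le0$.
\end{lemma}

\begin{proof}
The vector $\rho=r+(J+rv^T)s=Js+\tau r$ is orthogonal to the range of $J+rv^T$, which contains $\rho-r$. Therefore
\begin{equation}\label{eq:normal}
\ip r\rho=\|\rho\|^2,\qquad J^T\rho=-\|\rho\|^2v .
\end{equation}
The second identity gives $\|\rho\|\le\|J\|/\|v\|$, and the first gives
\[
\|Js\|^2=\|\rho-\tau r\|^2=\tau^2\big(\|r\|^2-\|\rho\|^2\big)+(1-\tau)^2\|\rho\|^2 .
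\]
Together with $\|Js\|\le\|J\|\|s\|$, these prove \eqref{eq:badlen}.

Next let $\delta=\ip vp>1$, and assume that $\tau>0$. With $P=I-JJ^+$ we have $Pr=r+Jp$, so by \eqref{eq:normal}
\[
\tau\|Pr\|^2=\ip{Pr}\rho=(1-\delta)\|\rho\|^2 .
\]
This forces $Pr=0$ and $\rho=0$. Hence $z=s-\tau p$ satisfies $Jz=Js+\tau r=0$. It follows that $z$ is orthogonal to $p$, and so $\|z\|\le\|s\|$. Also $\ip vz=-\lambda$, where $\lambda=1+\tau(\delta-1)>1$. Thus $r+(J+rv^T)(z/\lambda)=0$ and $\|z/\lambda\|<\|s\|$. This is impossible, because $s$ is the least squares solution of minimum norm.
\end{proof}

\begin{theorem}\label{thm:bad}
Theorem~\ref{thm:good} holds for the ``bad'' method if \eqref{eq:G} is replaced by
\begin{equation}\label{eq:B}
\nabla\eta\ne0\quad\text{and}\quad A_{\rm bad}:=w\left(\frac{\|r\|^2}{\|J\|^2}-\frac1{\|\nabla\eta\|^2}\right)>\frac12 .
\end{equation}
\end{theorem}

\begin{proof}
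Only the deflated steps are different. At such a step $\delta>0$, so $J$ and $\nabla\eta$ are nonzero, and Lemma~\ref{lem:bad} applies with $v=\nabla\eta$. Again $\ip{\nabla\eta}s=\tau-1$. If $\delta>1$, then $\tau\le0$ and $E\ge1$. Otherwise \eqref{eq:badlen} gives \eqref{eq:Ed} with $A=A_{\rm bad}$. The rest of the proof is unchanged.
\end{proof}

For a product operator, \eqref{eq:B} is automatic near $y$ if $r(y)\ne0$, because $w$ and $\|\nabla\eta\|$ tend to infinity. So with $\epsilon=0$ the ``bad'' method never converges to a deflated point with nonzero residual, whether or not it is an isolated stationary point.

\subsection{Comparison with the earlier theorems}
Theorems 3.5 and 3.7 of \cite{BWB} correspond to $w=0$. If $y$ is stationary, then \eqref{eq:old} gives $\delta>1$ near $y$. Theorems~\ref{thm:good} and~\ref{thm:bad} then apply, with no rank or Lipschitz hypothesis.

The theorems of \cite{BWB} also allow a nonstationary $y$ at which $J$ has full column rank, and the same estimates cover this case. Near such a point, undeflated steps have length bounded away from zero by \eqref{eq:ls}. So do deflated steps with $\tau\ge1$, by $s=\tau p$ or by \eqref{eq:badlen}. (For the latter we use $\|\nabla\eta\|\to\infty$, as does the proof in \cite{BWB}.) If $x^k\to y$, all late steps are therefore deflated with $\tau<1$. They have $E=1-\tau>0$, which contradicts $\mu(x^k)\to\infty$.

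\subsection{Degenerate minima}
For product operators our conditions reduce to a lower bound on the gradient, and they give a rate of escape.

\begin{theorem}\label{thm:escape}
Let $\mu$ be a product operator with profile $h$ at $y$, let $a$ be as in \eqref{eq:ls} for some ball about $y$, and let $N>\|J(y)\|$. Suppose that
\begin{equation}\label{eq:size}
\liminf_{t\to0}t|h'(t)|>2,\qquad
\liminf_{x\to y}W(\|x-y\|)\|\nabla f(x)\|^2>\Theta:=\max\Big\{N^4,\frac{2\epsilon N^2}a\Big\}.
\end{equation}
Then there are a ball $U$ and a $\gamma>0$ such that, for either method, every step within $U'$ decreases $\eta$ by at least $\gamma$ if it is deflated, and by at least $\gamma\min\{1,\alpha\}$ otherwise. Neither method converges to $y$. If $J(y)$ has full column rank, then a run which is at $x^k\in U'$ leaves $U$ within $O(1+|\eta(x^k)|)$ steps.
\end{theorem}

\begin{proof}
Take $w$ and $C$ from Lemma~\ref{lem:curv}. As $x\to y$ we have $w/W\to1$ and $\|\nabla\eta\|/|h'|\to1$, so $w/\|\nabla\eta\|^2\sim1/(t|h'(t)|)$ with $t=\|x-y\|$. We may therefore shrink $U$ so that, for some $\Theta'>\Theta$,
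\[
\|J\|\le N,\qquad w\|\nabla f\|^2\ge\Theta',\qquad w/\|\nabla\eta\|^2\le\tfrac12\qquad\text{on }U'.
\]
By \eqref{eq:basic} we have $\|r\|\ge\|Jp\|\ge\|\nabla f\|/N$ and $\|p\|\ge\|\nabla f\|/N^2$. Hence
\[
\min\{A_{\rm good},A_{\rm bad}\}\ge\frac{\Theta'}{N^4}-\frac12>\frac12,\qquad
\tfrac12aw\|Jp\|^2-\epsilon\ge\frac{a\Theta'}{2N^2}-\epsilon>0 .
\]
The estimate \eqref{eq:Ed} is valid for every real $\tau$. With \eqref{eq:Eu}, it gives a $c>0$ such that $E\ge c$ for deflated steps and $E\ge c\alpha$ for undeflated steps. Put $\gamma=\min\{1,c/(2C)\}$, and apply Lemma~\ref{lem:curv} with $d=\gamma$ or $d=\gamma\min\{1,\alpha\}$. This proves the decrease, and hence non-convergence.

If $J(y)$ has full column rank, then on a small ball \eqref{eq:ls} gives $\alpha\ge a\,\sigma_{\min}(J)^2$, which is bounded away from zero. Each step within that ball then decreases $\eta$ by a fixed amount, and $\eta$ is bounded below there.
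\end{proof}

Suppose, for example, that $\|\nabla f(x)\|\ge c\|x-y\|^j$ near $y$, where $c>0$ and $j\ge1$. Then \eqref{eq:size} holds provided that
\begin{equation}\label{eq:order}
t^{2j-1}|h'(t)|\to\infty\qquad\text{as }t\to0 .
\end{equation}
A stationary point with a nonsingular Hessian has $j=1$, so the exponential operator always succeeds there. So does the power operator once $\theta>\max\{2,\Theta/c^2\}$, and in the full rank case its escape time is $O(\log(1/\|x^k-y\|))$. A steep profile satisfies \eqref{eq:order} for every $j$, which leads to our main result.

\begin{theorem}\label{thm:main}
Let $\mu$ be a product operator with steep profiles, such as \eqref{eq:steep}, let $\epsilon\in[0,1]$, and let the line search satisfy \eqref{eq:ls}. Let $r$ be real analytic near $y\in Y$. Suppose that $y$ is a strict local minimum of $f$ or, more generally, that some punctured neighbourhood of $y$ contains no stationary point. Then there is a ball about $y$ within which every step of either method strictly decreases $\mu$, and neither method converges to $y$ from any initial guess.
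\end{theorem}

\begin{proof}
We use two inequalities of {\L}ojasiewicz \cite[Section 6]{BM}. Let $g$ be real analytic near $y$. First, $\|\nabla g(x)\|\ge c|g(x)-g(y)|^\vartheta$ near $y$, for some $c>0$ and $\vartheta\in(0,1)$. Second, if $g$ has no zero in a punctured neighbourhood of $y$, then $|g(x)|\ge c\|x-y\|^{2j}$ near $y$, for some $c>0$ and $j\ge1$.

By the first inequality with $g=f$, every stationary point near $y$ has the value $f(y)$. So there are no other stationary points near a strict local minimum. The second inequality with $g=\|\nabla f\|^2$ now gives $W(t)\|\nabla f(x)\|^2\ge c\,t^{2j-1}|h'(t)|\to\infty$, where $t=\|x-y\|$. Also $t|h'(t)|\to\infty$. Thus Theorem~\ref{thm:escape} applies.
\end{proof}

\subsection{Spurious solutions}
It is left open in \cite{BWB} whether deflation can create spurious solutions, and how large $\epsilon$ must be to prevent this for the ``bad'' method.

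\begin{proposition}\label{prop:spur}
Let $x^k\to x^*\notin Y$ be a run of the ``good'' method with any $\epsilon\in[0,1]$, or of the ``bad'' method with $\epsilon=1$. Then either $x^*$ is stationary or only finitely many steps are deflated. If $J(x^*)$ has full column rank, then $x^*$ is stationary.
\end{proposition}

\begin{proof}
We have $s^k\to0$, and $\nabla\eta$ is bounded near $x^*$, so $\tau_k=1+\ip{\nabla\eta(x^k)}{s^k}\to1$. For the ``bad'' method with $\epsilon=1$, a deflated step has $\tau_k\le0$ by Lemma~\ref{lem:bad}, so there are only finitely many. For the ``good'' method, infinitely many deflated steps would give $p(x^k)=s^k/\tau_k\to0$ along a subsequence, and then $\nabla f(x^*)=0$ by \eqref{eq:basic}. Finally, if all late steps are undeflated and $J(x^*)$ has full column rank, then $\alpha$ is bounded below by \eqref{eq:ls}, and again $p(x^k)\to0$.
\end{proof}

No smaller $\epsilon$ will do for the ``bad'' method, even on linear problems. Take $\mu(x)=1+x^{-2}$, a point $x^*>1$, and $r(x)=(x,c)^T$ with $2c^2=(x^*)^4-(x^*)^2$. At $x=x^*$,
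\[
(J+r\eta')^Tr=x-\frac{2(x^2+c^2)}{x(1+x^2)}=0,\qquad\delta=\frac2{1+x^2}.
\]
Given $\epsilon<1$, we have $\delta>\epsilon$ if $x^*$ is close to $1$. The method then stays at $x^*$, although $f'(x^*)\ne0$.

\section{Examples and sharpness}\label{sec:ex}
We begin with a problem which is covered by our theorems but not by \eqref{eq:old}, and then examine our own hypotheses in turn. In this section $Y=\{0\}$ and $\mu(x)=\exp h(\|x\|)$ for a profile $h$, so that $\delta=-W(\|x\|)\ip xp$ near $0$.

\subsection{A nondegenerate minimum}
Let $r(x)=(x_1,\,3x_2,\,1+2x_1x_2)^T$. At the origin $J^TJ=\operatorname{diag}(1,9)$, and $f$ has the positive definite Hessian $\left(\begin{smallmatrix}1&2\\2&9\end{smallmatrix}\right)$. Thus
\[
p(x)=-Mx+O(\|x\|^2),\qquad M=\begin{pmatrix}1&2\\2/9&1\end{pmatrix}.
\]
The eigenvalues of $I-M$ are $\pm2/3$, so the origin attracts the undeflated iteration. On the line $x=(u,-u)$ we have $\ip x{Mx}=-2u^2/9$, and so $\delta<0$ for small $u\neq0$. Hence \eqref{eq:old} fails for every profile. On the other hand, Theorem~\ref{thm:escape} applies to both methods for the exponential operator, and for all sufficiently large powers $\theta$.

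\subsection{Flat minima}
\begin{proposition}\label{prop:flat}
Let $\epsilon>0$, and use a backtracking line search. For every profile $h$ there is a $C^\infty$ residual $r:\R\to\R^2$, with $J^TJ\ge1$ and a strict local minimum at $0$, such that both methods converge to the deflated point $0$ from every sufficiently small $x^0\ne0$. If $|h'(t)|=O(t^{-j})$ for some integer $j\ge1$, then $r$ can be taken to be a polynomial.
\end{proposition}

\begin{proof}
We take $r=(x,\phi(x))^T$, so that $p=-f'/(1+\phi'^2)$. It is enough to arrange that, as $x\to0$ with $x\ne0$,
\begin{equation}\label{eq:flat}
xf'(x)>0,\qquad f'(x)=O(x^3),\qquad h'(|x|)f'(x)\to0 .
\end{equation}
Indeed, then $\delta\to0$, so all steps near $0$ are undeflated. Since $f''(0)=0$ and $|p|\le|f'|$, we have $f(x+p)-f(x)=(1+o(1))f'(x)p$, so $\alpha=1$ is accepted. The point $x+p$ lies strictly between $0$ and $x$. The iterates therefore converge monotonically to a zero of $p$, which must be $0$.

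In general, choose a smooth even function $g$ with $g(0)=0$ and $0<g'(t)\le t^3/(1+|h'(t)|)$ for small $t>0$. For $g'$ one can add bump functions on overlapping dyadic intervals, with small enough coefficients. Let $\phi$ be smooth and equal to $(1-x^2+2g)^{1/2}$ near $0$. There $f=\frac12+g$, so \eqref{eq:flat} holds.

If $|h'|=O(t^{-j})$, let $\phi$ be the Taylor polynomial of $\sqrt{1-x^2}$ of degree $2j$. The first omitted coefficient is negative, so $f=\frac12+cx^{2j+2}+O(x^{2j+4})$ with $c>0$. Again \eqref{eq:flat} holds.
\end{proof}

In particular, $r(x)=(x,\,1-x^2/2)^T$ has $f=\frac12+x^4/8$ and satisfies \eqref{eq:flat} for every power operator and for the exponential operator, however many times $0$ is deflated. The proposition also shows that ``analytic'' cannot be weakened to ``smooth'' in Theorem~\ref{thm:main}. Moreover, among profiles for which $\log|h'(t)|/\log(1/t)$ has a finite or infinite limit, that theorem holds for the steep ones and for no others.

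\subsection{A line of minima}
Isolation cannot be dropped from Theorem~\ref{thm:main} either. The following result applies in particular to the operator \eqref{eq:steep}.

\begin{proposition}\label{prop:line}
Let $\epsilon<2/5$, let $h$ be a profile with $h''=o(h'^2)$, and let $r(x)=x_2\mathrm e^{x_1}$ on $\R^2$. Then the ``good'' method converges to the deflated minimum $0$ from some initial guess.
\end{proposition}

\begin{proof}
Put $V=1/W$. The hypothesis gives $1/h'(t)=o(t)$, and so $V(t)=o(t^2)$ and $V'(t)=o(t)$. We have
\[
p=-\frac{(x_2^2,\,x_2)^T}{1+x_2^2},\qquad\delta=\frac{x_2^2(1+x_1)}{V(\|x\|)(1+x_2^2)} .
\]
Let $S=\{x: 0<x_1\le R,\ |x_2|\le x_1,\ \frac25\le\delta\le\frac35\}$. The estimates below are uniform on $S$ as $R\to0$. On $S$ the step is deflated, $x_2^2$ is comparable to $V(\|x\|)$, and hence $x_2=o(x_1)$. The next iterate $z=T(x)$ satisfies
\begin{equation}\label{eq:T}
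z_1=x_1-\frac{x_2^2}{(1-\delta)(1+x_2^2)},\qquad z_2=-\Big(\frac\delta{1-\delta}+o(1)\Big)x_2 .
\end{equation}
For small $R$ it follows that $0<z_1<x_1$ and $|z_2|\le z_1$. Also $\|z\|^2-\|x\|^2=O(V(\|x\|))$. Since the derivative of $V$ with respect to $t^2$ tends to zero, $V(\|z\|)=(1+o(1))V(\|x\|)$. Therefore
\[
\delta(z)=\frac{\delta(x)^3}{(1-\delta(x))^2}+o(1).
\]
The main term is $\frac8{45}<\frac25$ at $\delta(x)=\frac25$, and $\frac{27}{20}>\frac35$ at $\delta(x)=\frac35$.

We finish with a standard shooting argument. Fix a small $R$, and call a path in $S$ a crossing if it joins $\{\delta=\frac25\}$ to $\{\delta=\frac35\}$. Part of the segment $x_1=R$, $0\le x_2\le R$, is a crossing. By the intermediate value theorem, every crossing has a closed subpath which $T$ maps to a crossing. Intersecting the resulting nested parameter intervals gives a run which stays in $S$. Along it $x_1^k$ is positive and decreasing, so $x_2^k\to0$ by \eqref{eq:T}. As $\delta\ge\frac25$, we get $V(\|x^k\|)\to0$, and hence $x^k\to0$.
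\end{proof}

\subsection{A spiralling iteration}
Our last example shows that the length condition is sharp, even under the smoothness and rank hypotheses of \cite{BWB}.

\begin{theorem}\label{thm:sharp}
Let $\epsilon<\frac12$ and $\kappa_0<\frac12$. Let $h$ be a profile such that $\liminf_{t\to0}t|h'(t)|>\frac12$ and $W^{-1/2}$ has a bounded derivative near $0$. Then there is a residual $r:\R^2\to\R^3$, with Lipschitz Jacobian and $J^TJ\succeq I$, such that:
\begin{enumerate}
\item $0$ is a strict local minimum, near which $\|\nabla f(x)\|$ is comparable to $W(\|x\|)^{-1/2}$;
\item $\liminf_{x\to0}W(\|x\|)\|p(x)\|^2>\kappa_0$;
\item the ``good'' method converges to the deflated point $0$ from some initial guess.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

The hypotheses hold for power operators with $\theta>\frac12$, for the exponential operator and for \eqref{eq:steep}. Taking $\epsilon=0$, we see that for none of them can the constant $\frac12$ in \eqref{eq:G} be reduced. They also hold when $h'(t)=-\theta t^{1-2j}$ with $\theta>\frac12$ and $j\ge1$, and then $\|\nabla f(x)\|$ is comparable to $\|x\|^j$. Thus the exponent $2j-1$ in \eqref{eq:order} is optimal, and the infinite limit there cannot be replaced by a constant independent of the problem.

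\section{Conclusions}
We have shown that a deflated point repels both deflated Gauss--Newton methods once the pole is strong enough relative to the gradient, whatever the direction of the step and the rank of the Jacobian. For analytic problems the operator \eqref{eq:steep} meets this requirement at every strict local minimum, while the power and exponential operators do not.

These results concern exact arithmetic. Like those of \cite{BWB}, they do not guarantee that a run finds a new minimum, or that it never revisits a neighbourhood of an old one. Our bound on the escape time is proportional to $\eta$, and so is very large for \eqref{eq:steep} close to the pole. When the order $j$ of the minimum is known, a milder profile satisfying \eqref{eq:order} gives a much better bound. Finally, the residual in Theorem~\ref{thm:sharp} is not analytic, and we do not know whether the exponent $2j-1$ can be lowered for analytic problems.

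\appendix
\section{Proof of Theorem \ref{thm:sharp}}\label{app}
We first choose a spiralling sequence. We then twist a radial objective near each of its points, so that the sequence becomes a run of the method. The twists are slow logarithmic spirals, as used by John \cite{J} to produce a large rotation with little strain.

\begin{proof}
Identify $\R^2$ with $\mathbb C$. Fix $\kappa$ with $\max\{\kappa_0,\frac14\}<\kappa<\frac12$, so close to $\frac12$ that $4\kappa t|h'(t)|>1$ for small $t$. Put $q=(\kappa/W)^{1/2}$. We work in a small disc about $0$, on which $h'<0$, $q(t)<2\kappa t$ and $|q'|\le L$ for some $L>0$.

\emph{Step 1: the sequence.} Take $x^0\ne0$ sufficiently small. Given $x^k\ne0$, write $t_k=|x^k|$ and $q_k=q(t_k)$. Let $p^k$ be the vector pointing anticlockwise about $0$ with
\[
|p^k|=q_k,\qquad\ip{x^k}{p^k}=-q_k^2/(2\kappa).
\]
Since $q_k<2\kappa t_k$, it exists and is not parallel to $x^k$. Put $x^{k+1}=x^k+2p^k\ne0$. Then
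\[
t_{k+1}^2=t_k^2-\omega q_k^2,\qquad\omega=2/\kappa-4>0 .
\]
Hence $t_k$ decreases and $q_k\to0$, which forces $t_k\to0$. Moreover $-W(t_k)\ip{x^k}{p^k}=\frac12>\epsilon$. So $(x^k)$ is a run of the ``good'' method for any residual with $p(x^k)=p^k$ for all $k$.

\emph{Step 2: separation.} Let $c=\min\{1,1/(2L),\omega/64\}$. We claim that $|x^i-x^k|\ge cq_k$ for $i>k$. This is clear if $t_k-t_i\ge cq_k$. Otherwise $|q_l-q_k|\le q_k/2$ for $k\le l\le i$, and so
\[
(i-k)\,\omega q_k^2/4\le t_k^2-t_i^2\le2ct_kq_k .
\]
The polygonal path $x^k,\dots,x^i$ then has length at most $3(i-k)q_k\le t_k/2$. Thus the argument increases along this path by less than $\pi/2$ in total. If $\varphi$ is the angle between $x^k$ and $x^{k+1}$, it follows that
\[
|x^i-x^k|\ge t_k\sin\varphi\ge t_{k+1}\sin\varphi .
\]
The last quantity is the length of the component of $2p^k$ orthogonal to $x^k$. Since $2q_k\le t_k/2$, the radial component of $p^k$ has length $q_k^2/(2\kappa t_k)\le q_k/2$. So $t_{k+1}\sin\varphi\ge q_k$, which proves the claim.

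Consequently $q_i+q_k\le(2/c+L)|x^i-x^k|$. For all small $\nu>0$, the closed discs $D_k$ with centre $x^k$ and radius $\nu q_k$ are therefore disjoint.

\emph{Step 3: the required gradients.} Let $g_0(x)=\int_0^{|x|}q(t)\,dt$. Then $|\nabla g_0|=q$, and away from $0$ the Hessian of $g_0$ has the bounded eigenvalues $q'(t)$ and $q(t)/t$. We shall take
\[
r(x)=\big(x_1,\,x_2,\,(1-|x|^2+2g(x))^{1/2}\big)^T,\qquad g=g_0\circ\Phi,
\]
where $\Phi$ fixes $0$ and each $x^k$. Then $f=\frac12+g$, $J^TJ=I+vv^T$ and
\begin{equation}\label{eq:pg}
p=-(I+vv^T)^{-1}\nabla g,\qquad v=\frac{\nabla g-x}{(1-|x|^2+2g)^{1/2}} .
\end{equation}
Thus $p(x^k)=p^k$ precisely when $\zeta=\nabla g(x^k)$ solves
\[
\zeta=-\big(I+v(\zeta)v(\zeta)^T\big)p^k,\qquad v(\zeta)=\frac{\zeta-x^k}{(1-t_k^2+2g_0(x^k))^{1/2}} .
\]
On the disc $|\zeta+p^k|\le q_k$ we have $v(\zeta)=O(t_k)$. If $t_0$ is small, the right-hand side therefore maps this disc into itself, and Brouwer's theorem gives a solution $\zeta_k=-p^k+O(t_k^2q_k)$. Choose $\lambda_k\in\mathbb C$ with
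\[
\overline{\mathrm e^{\lambda_k}}\,\nabla g_0(x^k)=\zeta_k,\qquad|\operatorname{Im}\lambda_k|\le\pi .
\]
Then $\operatorname{Re}\lambda_k=O(t_k^2)$, so we may assume that $|\operatorname{Re}\lambda_k|\le\log2$ and $|\lambda_k|\le4$.

\emph{Step 4: the twists.} Let $\psi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ near $0$ and to $0$ on $[\frac12,\infty)$, with $|u\psi'(u)|\le\nu$. A slowly varying function of $\log u$ will do. Define
\[
\Phi(x)=x^k+(x-x^k)\exp\Big(\lambda_k\,\psi\Big(\frac{|x-x^k|}{\nu q_k}\Big)\Big)\quad\text{on }D_k,
\]
and $\Phi(x)=x$ elsewhere. This map is smooth away from $0$. Its derivative at $x^k$ is multiplication by $\mathrm e^{\lambda_k}$, so $\nabla g(x^k)=\zeta_k$. This gives part (3).

On $D_k$ we have $D\Phi=\mathrm e^{\lambda_k\psi}(I+F)$ with $\|F\|\le4\nu$, and by scaling $\|D^2\Phi\|\le C_\nu/q_k$ with $C_\nu$ independent of $k$. Both $x$ and $\Phi(x)$ lie within $2\nu q_k$ of $x^k$. For small $\nu$ it follows that $\Phi(x)\ne0$, and that $q(|x|)$ and $q(|\Phi(x)|)$ both lie between $(1-2L\nu)q_k$ and $(1+2L\nu)q_k$. Hence $g>0$ away from $0$, and the chain rule gives
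\begin{equation}\label{eq:ratio}
|\nabla g(x)|/q(|x|)=1+O(\nu)+o(1)\qquad\text{as }x\to0 .
\end{equation}
This gives part (1). The chain rule also shows that the Hessian of $g$ is bounded on the punctured disc, because $\|D^2\Phi\|\,|\nabla g_0\circ\Phi|\le2C_\nu$. As $g=O(|x|^2)$ and $\nabla g=O(|x|)$, the gradient of $g$ exists at $0$ and is Lipschitz on the whole disc. The same is then true of $J$. Multiplying the third component of $r$ by a cutoff, equal to $1$ near $0$ and on all the $D_k$, extends $r$ to $\R^2$.

Finally $v\to0$ in \eqref{eq:pg}, so \eqref{eq:ratio} yields $\liminf_{x\to0}W\|p\|^2\ge\kappa(1-O(\nu))$. This exceeds $\kappa_0$ for small $\nu$, which proves part (2).
\end{proof}

\end{document}
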